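# Likelihood Inference for Long-Memory Proximal-Parameter Models with Equivariant Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal-parameter (ProPar) update of Lange, van Os and van Dijk (2022) never enlarges the distance between two predictions. We use this property to develop likelihood theory for nonlinear filters that need not forget at an exponential rate. The prediction step is a lag operator with gain at most one and smooth, polynomially decaying weights. We assume a smooth, log-concave, equivariant density, as in location, log-scale and regression models. We also assume i.i.d. innovations, curvature and moment conditions, and correctly specified, identified dynamics without drift. When an intercept and a starting value are estimated, the global quasi-likelihood maximizer of the remaining parameters is $\sqrt T$-asymptotically normal, in any fixed dimension and at any learning rate. This includes fractional integration of every order $d\in(0,1)$, stationary or not. It also includes explicit fractionally integrated score-driven models under a bound on the learning rate.

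**Keywords:** Fractional integration, Implicit gradient, Invertibility, Quasi-maximum likelihood, Score-driven methods.

## 1 Introduction

Volatility and other time-varying parameters often appear to have long memory, and score-driven models with fractional dynamics have been fitted for this reason (e.g., Janus et al., 2014; Opschoor and Lucas, 2019). The usual justification of maximum likelihood (ML) for score-driven models does not apply to them. It requires a filter that forgets exponentially fast, whereas perturbations of a fractional filter decay like a power of the lag. The filter also feeds its own errors back through a nonlinear score, with weights that are not summable. For memory $d\ge1/2$, the data are not even stationary.

Lange, van Os and van Dijk (2022) introduced the ProPar update, which maximizes the current log density less a quadratic penalty. For log-concave densities, they proved that it is non-expansive for all data and all learning rates. They combined it with a first-order prediction step and conjectured that ML theory extends to several time-varying parameters.

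We show that non-expansiveness, together with some curvature on average, supports a likelihood theory that extends to long memory and unit roots. We consider smooth, log-concave, equivariant densities and i.i.d. innovations, whose distribution may be misspecified. The log density and its derivatives must have moments of all orders. The dynamics must be correctly specified, identified and free of drift, with smooth, decaying prediction weights of gain at most one. Under these conditions (Assumptions 1–7), we obtain three results.

1. The filter at the true static parameters recovers the true path almost surely, without knowledge of the presample (Theorem 1).

2. The global maximizer of the likelihood recovers the path at a nearly parametric rate. Its *total* squared filtering error over $T$ periods is $O_p(T^\epsilon)$ for every $\epsilon>0$ (Theorem 2).

3. The estimated memory, penalty and shape parameters are $\sqrt T$-asymptotically normal, and sandwich standard errors are valid (Theorem 3). An intercept and a starting value are estimated alongside them. The unobserved presample does not affect the limit.

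Corollary 1 applies these results to fractional ProPar models whose memory parameters lie in $(0,1)$ and differ by less than $1/2$. It also proves the conjecture above for equivariant densities and a stable, nonsingular autoregressive matrix. Corollary 2 covers the explicit fractionally integrated score-driven model with bounded curvature and a restricted learning rate, including its Student's $t$ volatility version.

Section 2 sets out the model, Section 3 studies stability, and Section 4 treats estimation. Section 5 gives the applications and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Related literature

Two bodies of work are closest. The first is ML theory for nonlinear filters. Straumann and Mikosch (2006) and Blasques et al. (2018, 2022) use contraction conditions on finite-dimensional recursions, as do Barigozzi and D'Innocenzo (2026) in a multivariate setting. Blasques et al. (2024) treat a first-order location model with a unit root. For implicit filters, Lange et al. (2026) and Donker van Heel et al. (2026) prove exponential stability with first-order prediction, and the former examine ML by simulation.

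The second is likelihood theory under long memory. It covers linear processes (Hualde and Robinson, 2011; Bardet and Tchabo Mbienkeu, 2023) and ARCH-type processes (Robinson and Zaffaroni, 2006; Grublytė et al., 2015). There the filter is an explicit function of past observations, without nonlinear feedback. Even so, the feasible central limit theorem of Robinson and Zaffaroni requires a decay parameter above $1/2$, because of presample bias. We know of no published proof of asymptotic normality for ML in a long-memory score-driven model with nonlinear feedback.

Several tools below are borrowed. Energy arguments go back to Zames (1966) and are standard in adaptive filtering (Sayed and Rupp, 1996). Proving decay by conjugating with a weight follows Combes and Thomas (1973) and Jaffard (1990). Our blockwise identification step resembles the small-ball argument of Simchowitz et al. (2018). We remove the presample by the orthogonalization of Neyman (1959).

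## 2 Long-memory proximal-parameter framework

We write $|\cdot|$ for Euclidean and operator norms, and $|x|_P^2=x'Px$. A sequence $x=(x_1,\dots,x_T)$ has norms $\|x\|_1$, $\|x\|_2$ and $\|x\|_\infty$. A power series acts on it by $(\Phi x)_t=\sum_{j<t}\Phi_jx_{t-j}$, and $[\,\cdot\,]_j$ denotes the $j$th coefficient of a series. We write $Y_T=O^*(c_T)$ if $Y_T=O_p(T^\epsilon c_T)$ for every $\epsilon>0$. The positive constants $c$ and $C$ may change between lines.

### 2.1 Prediction-update recursion

Let $p(y_t|\theta,\psi)$ be the postulated density, with time-varying parameter $\theta\in\mathbb R^K$ and optional shape parameter $\psi$. Given a penalty matrix $P\succ0$, the filter is

$$\theta_{t|t}=\operatorname*{argmax}_{\theta}\Big\{\log p(y_t|\theta,\psi)-\tfrac12|\theta-\theta_{t|t-1}|_P^2\Big\},\tag{1}$$

$$\theta_{t|t-1}=\omega+\sum_{j\ge1}\Phi_j\,\theta_{t-j|t-j},\qquad \theta_{s|s}=\mu\ \text{ for }s\le0.\tag{2}$$

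Define

$$\Phi(z)=\sum_{j\ge1}\Phi_jz^j,\qquad \Psi(z)=(I-\Phi(z))^{-1}=\sum_{j\ge0}\Psi_jz^j,\qquad b_t=\sum_{j\ge t}\Phi_j .$$

The leading scalar case is $\Phi(z)=1-(1-z)^d$. Its weights are nonnegative and sum to one, while its impulse responses $\Psi_j\sim j^{d-1}/\Gamma(d)$ are not summable.

The static parameter $\lambda=(\gamma,\omega,\mu)$ ranges over a product $\Lambda=\Gamma\times\Omega\times M$ of compact convex sets. The vector $\gamma$ contains $\psi$, and $P$ and $\Phi_j$ are twice continuously differentiable functions of $\gamma$. A superscript $\gamma$ marks this dependence, a superscript $0$ denotes evaluation at the true value $\gamma_0$, and $\partial$ denotes differentiation in $\gamma$.

**Assumption 1 (Log-concave density)** *The function $\log p(y|\theta,\psi)$ is concave in $\theta\in\mathbb R^K$ and three times continuously differentiable in $(\theta,\psi)$.*

**Assumption 2 (Non-expansive prediction)** *For every $\gamma\in\Gamma$, $\sum_j|\Phi_j|<\infty$ and $\Phi(z)^*P\Phi(z)\preceq P$ for $|z|=1$.*

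With one lag, this is the condition $\Phi_1'P\Phi_1\preceq P$ of Lange et al. (2022). We allow equality without requiring strong concavity.

### 2.2 Relationship with explicit score-driven filters

The explicit update of Creal et al. (2013) and Harvey (2013) is

$$\theta_{t|t}=\theta_{t|t-1}+P^{-1}\nabla_\theta\log p(y_t|\theta_{t|t-1},\psi).\tag{3}$$

Every result in Sections 3 and 4 also holds with (3) in place of (1), provided that

$$-\nabla^2_\theta\log p(y|\theta,\psi)\prec2P\quad\text{for all }y,\ \theta\text{ and }\gamma\in\Gamma.\tag{4}$$

The ProPar update needs no such restriction.

### 2.3 Data-generating process

**Assumption 3 (Equivariance)** *The true parameter $\theta_t$ is $\mathcal F_{t-1}$-measurable. There are i.i.d. innovations $\xi_t$, each $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, and a fixed function $X$ such that*

$$\log p(y_t|\theta_t,\psi_0)-\log p(y_t|\theta_t+e,\psi)=X(\xi_t,v),\qquad v=(e,\psi-\psi_0).$$

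**Assumption 4 (Pseudo-truth, moments and curvature)**

*a) $\mathbb E X(\xi,v)\ge c\min(|v|^2,|v|)$.*

*b) For each $r$, $\sup_{|e|\le r,\psi}|X|$ has all moments. For some $B(\xi)\ge1$ with all moments, $X\ge-B$, and the $v$-derivatives of $X$ of orders one to three are bounded by $B(1+|e|+|X|)^C$.*

*c) For each $x\ne0$, with positive probability, $x'\nabla_e^2X(\xi,e,0)x>0$ for all $e$.*

It follows that the score $s_t=-\nabla_vX(\xi_t,0)$ has mean zero and that $\mathcal H_t=\nabla_v^2X(\xi_t,0)$ has mean $\mathcal H\succ0$.

Let $e_t=\theta_{t|t-1}-\theta_t$ be the filtering error. By equivariance, the update has the form

$$\theta_{t|t}=\theta_t+R(\xi_t,e_t,\gamma).$$

The step taken from an exact prediction is $u_t^\gamma=R(\xi_t,0,\gamma)$. We put $\bar u^\gamma_t=u^\gamma_t-\mathbb Eu^\gamma_t$.

**Assumption 5 (True dynamics without drift)** *For some $\lambda_0\in\Lambda$ with $(\gamma_0,\omega_0)$ interior to $\Gamma\times\Omega$,*

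$$\theta_t=\omega_0+b^0_t\mu_0+\sum_{j=1}^{t-1}\Phi^0_j(\theta_{t-j}+u^0_{t-j})+\rho_t,\qquad \omega_0+\mathbb Eu^0_t=(I-\Phi^0(1))\mu_0 .$$

*The presample effect $\rho_t$ is $\mathcal F_0$-measurable, and $\|\rho_t\|_{L^p}\le C_pt^{-1/2}$ for every $p$.*

Solving this recursion gives

$$\theta+u^0=\mu_0+\Psi^0(\bar u^0+\rho).\tag{5}$$

The case $\rho=0$ is the process started at $\mu_0$. Stationary fractional processes with $0<d<1/2$ also satisfy Assumption 5 (Appendix A).

**Assumption 6 (Smooth weights)** *For some $a\in(0,1/2)$, $|\partial^k\Phi^\gamma_j|\le Cj^{-1-a}$ on $\Gamma$ for $k=0,1,2$. In addition, $|[\partial^k\Phi^\gamma\,\Psi^0]_j|\le Cj^{-1/2-a}$ for $k=1,2$ and $\gamma$ near $\gamma_0$.*

### 2.4 Examples: Volatility and regression

The following models satisfy Assumptions 1, 3 and 4 (Appendix A).

**Example 1 (Gaussian quasi-likelihood for volatility)** *Let $y_t=\exp(\theta_t)z_t$ with a postulated standard normal $z_t$. The true $z_t$ are i.i.d. with $\mathbb Ez_t^2=1$, and $z_t$ and $\log|z_t|$ have all moments.*

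**Example 2 (Student's $t$ volatility)** *Let $y_t=\exp(\theta_t)z_t$, where the $z_t$ are, as postulated, i.i.d. Student's $t$. The unknown degrees of freedom $\psi$ lie in a compact subinterval of $(0,\infty)$, so returns need not have a mean.*

**Example 3 (Linear regression)** *Let $y_t=x_t'\theta_t+\varepsilon_t$ with a postulated standard normal $\varepsilon_t$. The pairs $(x_t,\varepsilon_t)$ are i.i.d. with all moments, $\mathbb Ex_t\varepsilon_t=0$ and $\mathbb Ex_tx_t'\succ0$.*

## 3 Theory

### 3.1 Stability

We measure the discrepancy between two paths by its sum of squares over time. The following inequalities are deterministic.

**Lemma 1 (Energy inequalities)** *Let Assumption 2 hold, and measure vectors in $|\cdot|_P$. Suppose that $x=\Phi\tilde x+w$ and $|\tilde x_t|_P\le|x_t|_P$ for $t\le T$. Then:*

*a) For any set $\mathcal T$ of $n$ dates, $\|1_{\mathcal T}x\|_2\le n\|1_{\mathcal T}(w+\Phi1_{\mathcal T^c}\tilde x)\|_2$. In particular, $\|x\|_2\le T\|w\|_2$.*

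*b) $\|x\|_\infty^2\le2\|w\|_2\|x\|_2$.*

*c) $\|x\|_2^2-\|\tilde x\|_2^2\le2\|w\|_2\|x\|_2$.*

Part (a) will show that the filter is at most polynomially sensitive to $\lambda$ on all of $\Lambda$. Part (c) bounds the total amount by which the updates shrink a discrepancy. The next lemma shows that some shrinkage occurs on average.

**Lemma 2 (Regularity of the update)** *Let Assumptions 1, 3 and 4 hold. Then:*

*a) $R$ is twice continuously differentiable in $(e,\gamma)$. It and these derivatives are bounded by $\tilde B(\xi)(1+|e|)^C$, where $\tilde B$ has all moments.*

*b) The Jacobian $R_e=\partial R/\partial e'$ is self-adjoint and non-expansive with respect to $|\cdot|_P$.*

*c) At $\gamma_0$, $\mathbb E|R_e(\xi,e,\gamma_0)x|_P^2\le(1-c)|x|_P^2$ for all $x$ and all $|e|_P\le1$.*

**Theorem 1 (Invertibility along the true path)** *Let Assumptions 1 to 6 hold. Then $e_t(\lambda_0)\to0$ almost surely, and $\sum_{t\le T}|e_t(\lambda_0)|^2=O_p(\log^3T)$.*

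### 3.2 Decay of perturbations

To define stationary versions, extend $\{\xi_t\}$ to $t\le0$ by fresh draws that are independent of everything else, including $\rho$, and add them to $\mathcal F_0$. Let $J_t=R_e(\xi_t,0,\gamma_0)$. The effect at time $t$ of a small perturbation at time $s$ is

$$G(s,s)=I,\qquad G(t,s)=\sum_{r=s}^{t-1}\Phi^0_{t-r}J_rG(r,s)\quad(t>s).$$

In the scalar fractional ProPar model, every term is positive. Hence $G(t,s)\ge c(t-s)^{-1-d}J_s$, which rules out exponential forgetting. Perturbations are nevertheless summable, even though the impulse responses of the model are not.

**Proposition 1 (Summable perturbations)** *Let Assumptions 1 to 4 and 6 hold. Let $\{f_j\}$ be random variables that are bounded in every $L^p$. Then, for all $p$ and all $n\ge0$,*

$$\Big\|\sum_{j\ge n}\big(|G(j,0)|+|G(0,-j)|\big)|f_j|\Big\|_{L^p}\le C_p(1+n)^{-a/2}.$$

*The constant depends on $\{f_j\}$ only through its moment bounds.*

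## 4 Estimation

Let $\hat\lambda$ be any measurable global maximizer over $\Lambda$ of

$$\sum_{t=1}^T\log p\big(y_t\,\big|\,\theta_{t|t-1}(\lambda),\psi\big).$$

We require that the shape parameter and finitely many news-impact curves determine $\gamma$.

**Assumption 7 (Identification)** *For some $n$, the $L^2$-valued map $\gamma\mapsto(\psi,\Psi^\gamma_1\bar u^\gamma_t,\dots,\Psi^\gamma_n\bar u^\gamma_t)$ takes its value at $\gamma_0$ nowhere else in $\Gamma$, and its derivative at $\gamma_0$ is injective.*

**Theorem 2 (Global consistency)** *Let Assumptions 1 to 7 hold. Then $\hat\gamma-\gamma_0=O^*(T^{-1/2})$, $\hat\omega\to\omega_0$ in probability, and*

$$\sum_{t=1}^T|\theta_{t|t-1}(\hat\lambda)-\theta_t|^2=O^*(1).$$

The proof uses no limiting objective function. This matters when $d_0>1/2$, because the filtering error can be nonstationary on part of $\Lambda$.

To state the limit distribution, define the stationary matrix

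$$F_t=\partial\Phi^0(1)\mu_0+\sum_{j\ge1}\Big([\partial\Phi^0\,\Psi^0]_j\,\bar u^0_{t-j}+\Phi^0_j\,\partial u^0_{t-j}\Big),$$

which has one column for each element of $\gamma$. Further, let

$$D_t=\sum_{s\le t}G(t,s)F_s,\qquad N_t=\sum_{s\le t}G(t,s),\qquad V_t=\begin{pmatrix}D_t&N_t\\ \partial\psi&0\end{pmatrix}.$$

By Proposition 1, $V_t$ has all moments. It is the stationary version of the derivative of $(\theta_{t|t-1},\psi)$ with respect to $(\gamma,\omega)$. Put $\mathcal A=\mathbb E[V_t'\mathcal H_tV_t]$ and $\mathcal B=\mathbb E[V_t's_ts_t'V_t]$.

**Theorem 3 (Asymptotic normality)** *Let Assumptions 1 to 7 hold. Then $\mathcal A\succ0$ and*

$$\sqrt T(\hat\gamma-\gamma_0)\ \xrightarrow{d}\ \mathrm N(0,\Sigma),$$

*where $\Sigma$ is the $\gamma$-block of $\mathcal A^{-1}\mathcal B\mathcal A^{-1}$. The sample analogues of $\mathcal A$ and $\mathcal B$, computed from the filter derivatives, scores and Hessians at $\hat\lambda$, are consistent.*

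The matrix $\Sigma$ does not depend on $\rho$. Estimating $\omega$ makes the score for $\gamma$ orthogonal to a constant disturbance of the prediction equation. By stationarity, that score is then asymptotically orthogonal to every disturbance that is independent of the innovations and has a sum of squares of order $O^*(1)$. This removes both the presample and the error in $\hat\mu$. We claim no limit distribution for $\hat\omega$ or $\hat\mu$, and $\hat\mu$ need not be consistent.

## 5 Illustrations

### 5.1 Autoregressive, integrated and fractional ProPar models

As in equation (16) of Lange et al. (2022), let $\Xi=P^{-1/2}SP^{1/2}$. The vector $\gamma$ collects $\psi$ and the free elements of $P$ and, where it appears, $S$.

**Corollary 1 (ProPar models at any learning rate)** *Use update (1) and let Assumptions 1 and 3 to 5 hold. Suppose that $\operatorname{Var}(u^0_t)\succ0$ and that zero lies in the support of $\nabla_eX(\xi,0)$. Then Theorems 1 to 3 hold in each of the following cases:*

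*a) $\Phi(z)=\Xi z$, where $|S|\le1$ on $\Gamma$ and $S_0$ is nonsingular with $|S_0|<1$.*

*b) $\Phi(z)=zI$.*

*c) $\Phi(z)=I-(1-z)^\Xi$, where $S$ is symmetric with eigenvalues in $(0,1]$ on $\Gamma$, and the eigenvalues of $S_0$ lie in $(0,1)$ and differ by less than $1/2$.*

For $K=1$, the variance condition holds whenever the score is not identically zero, because $u^0_t$ has the sign of a mean-zero score. Case (c) then covers every $d_0\in(0,1)$. In Example 2, the memory, learning rate and degrees of freedom can therefore be estimated jointly, without knowing whether $d_0$ lies in the stationary range.

### 5.2 Fractionally integrated explicit score-driven models

Let $K=1$, let $\nabla_t$ be the score with respect to $\theta$ at $\theta_{t|t-1}$, and fix $\eta>0$. Take update (3) with $P=1/\eta$ and

$$\Psi(z)=1+\frac\alpha\eta\,z(1-z)^{-d}.$$

With $L$ the lag operator, truncated at $t=1$, recursion (2) becomes

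$$\theta_{t|t-1}=\mu+\omega+L(1-L)^{-d}\Big(\alpha\nabla_t+\frac{\alpha\omega}\eta\Big).\tag{6}$$

This is the fractionally integrated score-driven model with a free level and intercept. Here $\gamma=(\psi,\alpha,d)$, and the absence of drift means that $\omega_0=0$.

**Corollary 2 (Explicit fractional models)** *Let Assumptions 1 and 3 to 5 hold, with $\nabla_eX(\xi,0)$ not almost surely zero. Suppose that $-\nabla_\theta^2\log p\le\beta$ everywhere, and that $0<d\le1$ and $0<\alpha\beta<2^d$ on $\Gamma$. Fix $\eta<2/\beta$ such that $\alpha/\eta\le2^{d-1}$ on $\Gamma$. Then Theorems 1 to 3 hold for (6).*

Such an $\eta$ exists by compactness. In Example 2 we may take $\beta=(1+\max_\Gamma\psi)/2$. The threshold $2^d$ is sharp for stability. For a Gaussian location model, the filter has characteristic function $(1-z)^d+\alpha\beta z$, which has a root in $(-1,0)$ when $\alpha\beta>2^d$.

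## 6 Conclusion

For equivariant log-concave densities, non-expansive updates yield standard likelihood inference under short memory, long memory and an imposed unit root. ProPar updates do so at every learning rate, while explicit updates require a curvature bound.

Equivariance excludes count and binary densities, and smoothness excludes the quantile filter. The FIEGARCH model of Bollerslev and Mikkelsen (1996) is not covered, because its update can be expansive. Nor do we treat misspecified dynamics or memory parameters that differ by $1/2$ or more.

# Appendix

We use three standard facts, the first two from Burkholder (1973). Here $\mathbb E_{t-1}$ denotes expectation given $\mathcal F_{t-1}$.

- For centered i.i.d. $\bar u_j$ with all moments, $\|\sum_jc_j\bar u_j\|_{L^p}\le C_p(\sum_j|c_j|^2)^{1/2}$.
- For nonnegative $\Delta_t$ and $p\ge1$, $\|\sum_t\mathbb E_{t-1}\Delta_t\|_{L^p}\le C_p\|\sum_t\Delta_t\|_{L^p}$. We call this the dual Doob inequality.
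- The maximum of $T$ variables that are bounded in every $L^p$ is $O^*(1)$.

## A Examples

**Example 1.** Here $X=e+z^2(\exp(-2e)-1)/2\ge\log|z|+(1-z^2)/2$ and $\mathbb EX=e+(\exp(-2e)-1)/2$. The derivatives are affine in $z^2\exp(-2e)=2X-2e+z^2$, and the second derivative is positive. This gives Assumption 4.

**Example 2.** Up to a term depending only on $\psi$, the negative log density is
$$e+\tfrac{\psi+1}2\log\big(1+\exp(2\log|z|-2e)/\psi\big).$$
Its second $e$-derivative lies in $(0,(\psi+1)/2]$. With $W=1+|\log|z||$, which has all moments, $X$ and its derivatives are bounded by $C(W+|e|)$, and $X\ge c|e|-CW$. Finally, $\mathbb EX$ is a Kullback–Leibler divergence that vanishes only at $v=0$, where the Fisher information is nonsingular.

**Example 3.** Here $X=(x'e)^2/2-\varepsilon x'e\ge-\varepsilon^2/2$, and the conditions are immediate.

**Stationary fractional processes.** Suppose that $|\Phi^0_j|=O(j^{-1-d})$ and $|\Psi^0_j|=O(j^{d-1})$, with $0<d<1/2$. The stationary solution $\theta_t+u^0_t=\mu_0+\sum_{j\ge0}\Psi^0_j\bar u^0_{t-j}$ has, in terms of its actual presample innovations,
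$$\rho_t=\sum_{k\ge0}c_{t,k}\bar u^0_{-k},\qquad c_{t,k}=\sum_{i=0}^k\Phi^0_{t+i}\Psi^0_{k-i}.$$
For $k\le t$ we have $|c_{t,k}|\le C/t$. For $k>t$, splitting the sum at $i=k/2$ gives $|c_{t,k}|\le Ct^{-d}k^{d-1}$. Hence $\sum_k|c_{t,k}|^2\le C/t$, as Assumption 5 requires. In Corollary 1(c), with all eigenvalues below $1/2$, diagonalize $\Xi_0$ and apply this bound to each coordinate.

## B Proofs

We change coordinates linearly so that $P^0=I$. The norms $|\cdot|_P$ are equivalent uniformly on $\Gamma$. Write $X_t=X(\xi_t,\cdot)$, $R_t=R(\xi_t,\cdot)$, $h=\gamma-\gamma_0$ and $v_t=(e_t,\psi-\psi_0)$.

Subtracting the true recursion from (2) and using (5) gives the error equation

$$e=\Phi^\gamma g+\kappa+q,\tag{B.1}$$

where

$$\begin{aligned}
g_t&=R_t(e_t,\gamma)-u^0_t,\\
\kappa_t&=\omega-\omega_0+b_t^0(\mu-\mu_0)-\rho_t,\\
q_t&=(\Phi^\gamma(1)-\Phi^0(1))\mu_0+(b_t^\gamma-b_t^0)(\mu-\mu_0)+\big((\Phi^\gamma-\Phi^0)\Psi^0(\bar u^0+\rho)\big)_t .
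\end{aligned}$$

We also write $g=\tilde e+u^\gamma-u^0$, where $\tilde e_t=R_t(e_t,\gamma)-R_t(0,\gamma)$. By Lemma 2(b), $|\tilde e_t|_P\le|e_t|_P$.

### B.1 Lemma 1: Energy inequalities

By Parseval's identity and Assumption 2, convolution with $\Phi$ is non-expansive in $\ell_2$. It is also strictly causal. Let $E_t$ and $\tilde E_t\le E_t$ be the $\ell_2$ norms of $x$ and $\tilde x$ over $\mathcal T\cap[1,t]$. Then

$$E_t\le\tilde E_{t-1}+\|1_{\mathcal T}(w+\Phi1_{\mathcal T^c}\tilde x)\|_2 .$$

Since $E_t$ increases only at the $n$ dates in $\mathcal T$, part (a) follows.

Now let $\mathcal T$ contain all dates. Then $E_t-E_{t-1}\le\|w\|_2$ and $E_T-\tilde E_T\le\|w\|_2$. Multiplying by $E_t+E_{t-1}\le2E_T$ and $E_T+\tilde E_T\le2E_T$, respectively, gives (b) and (c). ∎

### B.2 Lemma 2: Regularity of the update

For update (1), comparing the objective at $R$ and at $0$ gives
$$X(R,\psi-\psi_0)+\tfrac12|R-e|_P^2\le X(0,\psi-\psi_0)+\tfrac12|e|_P^2 .$$
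As $X\ge-B$, both $|R|$ and $|X(R,\psi-\psi_0)|$ satisfy a bound of the stated form. By Assumption 4(b), so do the derivatives of $X$ at $R$. The first-order condition is $P(R-e)+\nabla_eX(R,\psi-\psi_0)=0$, and $(P+\nabla_e^2X)^{-1}$ is bounded. The implicit function theorem gives (a), with $R_e=(P+\nabla_e^2X)^{-1}P$.

For update (3), condition (4) makes $X$ at most quadratic in $e$. This gives (a), with $R_e=I-P^{-1}\nabla_e^2X$.

In both cases $R_e$ is $P$-self-adjoint with eigenvalues in $(-1,1]$, which proves (b). Moreover, $|R_ex|_P=|x|_P$ only if $\nabla_e^2X\,x=0$. By Assumption 4(c), $\mathbb E|R_ex|^2<1$ at $\gamma_0$ for every $e$ and every unit vector $x$. This expectation is continuous in $(e,x)$, so compactness gives (c). ∎

### B.3 Theorem 1: Invertibility along the true path

At $\lambda_0$, equation (B.1) reads $e=\Phi^0\tilde e-\rho$. Integrating Lemma 2(b,c) along the segment from $0$ to $e_t$ gives $\mathbb E_{t-1}|\tilde e_t|\le|e_t|-c\min(|e_t|,1)$. Hence
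$$\mathbb E_{t-1}\big(|e_t|^2-|\tilde e_t|^2\big)\ge c\min(|e_t|^2,|e_t|).$$

Put $Y=\|e\|_2$ and $k=1+\|\rho\|_2$, so that $Y\le Tk$. By Lemma 1(b),
$$\sum_t\min(|e_t|^2,|e_t|)\ge \frac{Y^2}{1+\sqrt{2kY}},$$
and the right-hand side is at least $Y^{3/2}/(3\sqrt k)$ when $Y\ge1$. Lemma 1(c) therefore yields
$$\mathbb E_0Y^{3/2}\le1+Ck^{3/2}\,\mathbb E_0Y .$$
Jensen's inequality gives $\mathbb E_0Y\le Ck^3$, so $\mathbb EY\le C(\log T)^{3/2}$ for $T\ge2$. This proves the second claim.

By the Borel–Cantelli lemma along $T=2^i$ and monotonicity, $Y=O(T^\epsilon)$ almost surely. The moment bounds on $\rho$ similarly give $|\rho_t|=O(t^{\epsilon-1/2})$ almost surely.

Let $\chi_t=\max\{0,1-(T-t)/\sqrt T\}$. Then $\chi e=\Phi^0(\chi\tilde e)+w$, where
$$w_t=\sum_{j<t}\Phi^0_j(\chi_t-\chi_{t-j})\tilde e_{t-j}-\chi_t\rho_t .$$
Since $\sum_j|\Phi^0_j|\min(1,j/\sqrt T)\le CT^{-a/2}$, we have $\|w\|_2=O(T^{\epsilon-a/2})$ almost surely. Lemma 1(b) gives $|e_T|^2\le2\|w\|_2Y\to0$. ∎

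### B.4 Proposition 1: Summable perturbations

Suppose that $x=\Phi^0Jx+w$, where each $w_t$ is bounded and $\mathcal F_{t-1}$-measurable. By Lemma 2(c), $\Delta_t=|x_t|^2-|J_tx_t|^2\ge0$ satisfies $\mathbb E_{t-1}\Delta_t\ge c|x_t|^2$. The dual Doob inequality, Lemma 1(c) and the Cauchy–Schwarz inequality give, for $p\ge2$ and uniformly in $T$,

$$\big\|\,\|x\|_2\big\|_{L^p}\le C_p\big\|\,\|w\|_2\big\|_{L^p}.\tag{B.2}$$

For $t>s$ we have $G(t,s)=\tilde G(t,s)J_s$, where
$$\tilde G(t,s)=\sum_{k\ge0}\ \sum_{s<t_1<\dots<t_k<t}\Phi^0_{t-t_k}J_{t_k}\Phi^0_{t_k-t_{k-1}}\cdots J_{t_1}\Phi^0_{t_1-s}$$
and the term with $k=0$ is $\Phi^0_{t-s}$. For a unit vector $f$, the sequence $x_t=\tilde G(t,0)f$ solves the equation above with $w_t=\Phi_t^0f$.

Let $W_t=(l+t)^{(1+a)/2}$, where $l\ge1$. Then $\sum_t|W_tw_t|^2<\infty$ and
$$Wx=\Phi^0J(Wx)+\mathcal CJ(Wx)+Ww,\qquad \mathcal C(t,s)=\Phi^0_{t-s}(W_t/W_s-1).$$
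Split $\mathcal C$ according to $j=t-s$. Entries with $j\le l+s$ are at most $Cj^{-1-a}\min(1,j/l)$, so this part has operator norm at most $Cl^{-a}$. The remaining part has squared Hilbert–Schmidt norm at most
$$C\sum_{s\ge1}(l+s)^{-1-a}\sum_{j>l+s}j^{-1-a}\le Cl^{-2a}.$$

Apply (B.2) to $Wx$, taking $l$ so large that the term in $\mathcal C$ can be absorbed into the left-hand side. Letting $T\to\infty$ shows that $\sum_j(1+j)^{1+a}|G(j,0)|^2$ has all moments.

Since $J_t$ is symmetric, $\tilde G(0,-j)'$ is the kernel $\tilde G(j,0)$ of the system with weights $(\Phi^0_j)'$ and matrices $J_{-t}$. That system satisfies the same hypotheses in its own filtration. Hence $\sum_j(1+j)^{1+a}|G(0,-j)|^2$ also has all moments.

The claim follows from the Cauchy–Schwarz and Hölder inequalities, because $\sum_{j\ge n}(1+j)^{-1-a}|f_j|^2$ is $O((1+n)^{-a})$ in every $L^p$. ∎

### B.5 Three auxiliary lemmas

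Call a family indexed by $t\le T$ and $\lambda\in\Lambda$ *polynomially bounded* if its supremum has $L^p$ norm at most $C_pT^C$ for every $p$.

**Lemma 3 (Polynomial sensitivity)** *Under Assumptions 1 to 6, $e_t(\lambda)$ and its first two $\lambda$-derivatives are polynomially bounded.*

*Proof.* The sequence $x=\Psi^0(\bar u^0+\rho)$ solves $x=\Phi^0x+\bar u^0+\rho$. By Lemma 1(a) it is polynomially bounded, and hence so are $q$ and its first two derivatives. Lemma 1(a) applied to (B.1) then bounds $e$.

Each first or second derivative $y$ of $e$ solves $y=\Phi^\gamma(R_ey)+w$. The forcing term $w$ involves only lower-order derivatives of $e$ and derivatives of $R$, $\Phi$, $\kappa$ and $q$. Lemmas 2(a,b) and 1(a) complete the induction. ∎

**Lemma 4 (Uniform martingale bound)** *Let $Y_t(\lambda)$ be adapted, and suppose that it and its Lipschitz constant in $\lambda$ are polynomially bounded. Put $\mathcal M=\sum_t(Y_t-\mathbb E_{t-1}Y_t)$ and $\mathcal V=1+\sum_t(Y_t^2+\mathbb E_{t-1}Y_t^2)$. Then $\sup_\lambda|\mathcal M|/\sqrt{\mathcal V}=O^*(1)$.*

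*Proof.* As in Bercu and Touati (2008), the inequality $\exp(x-x^2/2)\le1+x+x^2/2$ implies that
$$\mathbb E\exp(\tau\mathcal M-3\tau^2\mathcal V/2)\le1$$
for fixed $\lambda$ and real $\tau$. With probability tending to one, $\sup_\lambda\mathcal V$ and the Lipschitz constants of $\mathcal M$ and $\sqrt{\mathcal V}$ are at most $T^C$.

Take a union bound over a $T^{-C}$-net of $\Lambda$ and over $\tau=\pm2^{-i}$ with $0\le i\le C\log T$. With probability tending to one, all these pairs satisfy
$$|\mathcal M|\le C\log T/|\tau|+3|\tau|\mathcal V/2 .$$
Choose $|\tau|$ within a factor of two of $\mathcal V^{-1/2}$, and extend from the net by the Lipschitz bounds. ∎

**Lemma 5 (Bounded minorant)** *Under Assumptions 1, 3 and 4, put $m(v)=\min(|v|^2,1)$. There is a function $\tilde X\le X$ with $\tilde X(\xi,0)=0$ and $\mathbb E\tilde X(\xi,v)\ge c\,m(v)$, whose supremum norm and Lipschitz constant in $v$ have all moments.*

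*Proof.* By Assumption 4(a,b), there is an $r_0$ such that
$$Z(x,\psi)=X(r_0x,\psi-\psi_0)-X(0,\psi-\psi_0)$$
has mean at least one for all unit vectors $x$ and all $\psi$. Let $r=r_0(1+\mathbb EB)$. For $|e|\ge r$, convexity and $X\ge-B$ give
$$X\ge Y:=-B+(r/r_0)\max\{Z(e/|e|,\psi),0\},\qquad \mathbb EY\ge1.$$
Take $\tilde X=\chi X+(1-\chi)Y$, where $\chi(e)\in[0,1]$ is Lipschitz, equals one for $|e|\le r$ and vanishes for $|e|\ge r+1$. ∎

### B.6 Theorem 2: Global consistency

Hats denote evaluation at $\hat\lambda$.

**Step 1: Truncated errors.** By Theorem 1, $\sup_t|e_t(\lambda_0)|$ is finite almost surely and $\|e(\lambda_0)\|_2=O^*(1)$. A second-order Taylor expansion, with Lemma 4 for the linear term, gives $\sum_tX_t(v_t(\lambda_0))=O^*(1)$.

Put $\mathcal N=\sum_tm(\hat v_t)$. Lemmas 3 to 5 and the definition of $\hat\lambda$ give
$$c\,\mathcal N-O^*(1)\sqrt{1+\mathcal N}\ \le\ \sum_t\tilde X_t(\hat v_t)\ \le\ \sum_tX_t(\hat v_t)\ \le\ O^*(1).$$
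It follows that $\mathcal N$ and the sum of the nonnegative terms $X_t(\hat v_t)-\tilde X_t(\hat v_t)$ are both $O^*(1)$. Hence

$$\mathcal N=O^*(1),\qquad\max_t|X_t(\hat v_t)|=O^*(1).\tag{B.3}$$

**Step 2: Identification.** Up to $\mathcal F_0$-measurable terms,
$$\theta_{t|t-1}=\sum_{j=1}^{t-1}\Psi^\gamma_j\big(u^\gamma_{t-j}+\tilde e_{t-j}-e_{t-j}\big),\qquad \theta_t=\sum_{j=1}^{t-1}\Psi_j^0u^0_{t-j}.$$
Take $n$ from Assumption 7. For $t>n$ there is thus an $\mathcal F_{t-n-1}$-measurable $a_t(\lambda)$ such that
$$|U_t+a_t|\le C\sum_{j=0}^n|e_{t-j}|,\qquad U_t=\sum_{j=1}^n\big(\Psi^\gamma_j\bar u^\gamma_{t-j}-\Psi^0_j\bar u^0_{t-j}\big).$$

The variable $U_t$ is independent of $\mathcal F_{t-n-1}$. Assumption 7 and compactness give $\mathbb E|U_t|^2+|\psi-\psi_0|^2\ge c|h|^2$. Lemma 2(a) and the boundedness of $\Gamma$ give $\mathbb E|U_t|^4\le C|h|^2$.

Let $U_t^*$ be an independent copy of $U_t$. For $\delta\in(0,1]$ we have $m(x)\ge\delta|x|^2-\delta^2|x|^4$. Therefore, for every fixed vector $x$,
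$$4\,\mathbb Em(U_t+x)\ge\mathbb Em(U_t-U_t^*)\ge2\delta\,\mathbb E|U_t|^2-C\delta^2|h|^2 .$$
Taking $\delta$ small yields
$$\mathbb E_{t-n-1}\sum_{j=0}^nm(v_{t-j})\ge c|h|^2 .$$

Apply Lemma 4 to these bounded block sums, with $t$ running through the multiples of $n+1$. The sum $\mathcal S$ of their conditional means, evaluated at $\hat\lambda$, satisfies $\mathcal S\le\mathcal N+O^*(1)\sqrt{1+\mathcal N+\mathcal S}$. Hence $cT|\hat h|^2\le\mathcal S=O^*(1)$.

**Step 3: The forcing term.** Put $Q_t=F_t-\sum_{j\ge1}\Phi^0_j\partial u^0_{t-j}$. At $\gamma_0$,
$$\partial q_t-Q_t=\partial b^0_t(\mu-\mu_0)+(\partial\Phi^0\Psi^0\rho)_t-\sum_{j\ge t}[\partial\Phi^0\Psi^0]_j\bar u^0_{t-j}.$$
By Assumptions 5 and 6, each term is $O(t^{-a})$ in every $L^p$, uniformly in $\mu$. Near $\gamma_0$, Assumption 6 also gives $\|\partial^2q\|_\infty=O^*(T^{1/2-a})$ uniformly.

By Step 2, $|\partial q_t-Q_t|\le O^*(1)t^{-a}$ uniformly over $t\le T$ and over the segment from $\gamma_0$ to $\hat\gamma$. Consequently,

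$$\|\partial\hat q-Q\|_2=O^*(T^{1/2-a}),\qquad\|\hat q-Q\hat h\|_2=O^*(T^{-a}),\qquad\|\hat q\|_2=O^*(1).\tag{B.4}$$

**Step 4: Large errors.** At $\hat\lambda$, equation (B.1) has the form $e=\Phi^{\hat\gamma}\tilde e+w$ with $\|w\|_\infty=O^*(1)$. The set $\mathcal T=\{t:|\hat e_t|>1\}$ has at most $\mathcal N$ elements. Lemma 1(a) gives
$$\|1_{\mathcal T}\hat e\|_2\le C\mathcal N^{3/2}(1+\|w\|_\infty)=O^*(1).$$
The other dates contribute at most $\mathcal N$ to $\|\hat e\|_2^2$. Since $\|u^{\hat\gamma}-u^0\|_2=O^*(1)$, equations (B.1) and (B.4) yield

$$\|\hat v\|_2+\|\hat g\|_2+\|\hat\kappa\|_2=O^*(1).\tag{B.5}$$

Finally, $\sqrt T|\hat\omega-\omega_0|\le\|\hat\kappa\|_2+C\|b^0\|_2+\|\rho\|_2=O^*(T^{1/2-a})$. ∎

### B.7 Theorem 3: Asymptotic normality

On dates $1,\dots,T$, the kernel $G$ represents the operator $(I-\Phi^0J)^{-1}$. By Proposition 1, its maximal row and column sums are $O^*(1)$. Its operator norms on $\ell_1$, $\ell_2$ and $\ell_\infty$ are therefore $O^*(1)$. The same proposition gives

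$$\|GF-D\|_2=O^*(T^{(1-a)/2}),\tag{B.6}$$

and likewise with $(F,D)$ replaced by $(I,N)$.

**Step 1: Nonsingularity.** The matrix $V_t$ depends only on innovations before time $t$, so $\mathcal A=\mathbb E[V_t'\mathcal HV_t]$. Suppose that $V_t(h',x')'=0$ almost surely. Then the $\psi$-component of $h$ vanishes, and $D_th+N_tx=0$ for all $t$. By the definition of $G$,
$$D_th+N_tx=\sum_{j\ge1}\Phi^0_jJ_{t-j}(D_{t-j}h+N_{t-j}x)+F_th+x,$$
so $F_th+x=0$.

The centered summands of $F_th$ are independent, so each of them vanishes. With dots denoting derivatives at $\gamma_0$ in direction $h$, this says that $\dot\Phi(z)\Psi(z)\bar u+\Phi(z)\dot{\bar u}=0$. Multiplying on the left by $\Psi(z)$ gives $\dot\Psi(z)\bar u+(\Psi(z)-I)\dot{\bar u}=0$. Assumption 7 forces $h=0$, and then $x=0$. Thus $\mathcal A\succ0$.

Partition $V_t=(V_{1t},V_{2t})$ according to $(\gamma,\omega)$, so that $V_{2t}=\iota N_t$ with $\iota=(I_K,0)'$. Define $Z_t=V_{1t}-V_{2t}\mathcal A_{22}^{-1}\mathcal A_{21}$. Then

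$$\mathbb E[Z_t'\mathcal H\iota N_t]=0,\qquad\mathcal A_*:=\mathbb E[Z_t'\mathcal HV_{1t}]\succ0.\tag{B.7}$$

**Step 2: Linearizing the error.** By Lemma 2(a) and (B.5), $\|\hat g-J\hat e-\partial u^0\hat h\|_1=O^*(1)$. Also $\|(\Phi^{\hat\gamma}-\Phi^0)\hat g\|_2=O^*(T^{-1/2})$, and $\sum_{j\ge t}\Phi^0_j\partial u^0_{t-j}$ is $O(t^{-a})$ in every $L^p$. Together with (B.1) and (B.4), these bounds give
$$\hat e=\Phi^0J\hat e+F\hat h+\hat\kappa+r,\qquad\|r\|_1=O^*(T^{1/2-a}).$$
Applying $G$ and using (B.6), we obtain

$$\|\hat v-V_1\hat h-\iota G\hat\kappa\|_1=O^*(T^{(1-a)/2}).\tag{B.8}$$

**Step 3: Derivatives at the estimator.** Let $\hat J_t=R_e(\xi_t,\hat e_t,\hat\gamma)$. Differentiating (B.1) gives $\partial\hat e=\Phi^{\hat\gamma}\hat J\,\partial\hat e+\hat F$, where
$$\hat F=\Phi^{\hat\gamma}R_\gamma(\hat e,\hat\gamma)+(\partial\Phi^{\hat\gamma})\hat g+\partial\hat q$$
and $R_\gamma$ is the partial derivative of $R$ in $\gamma$. By Lemma 2(a), (B.4) and (B.5),
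$$\|\hat J-J\|_2=O^*(1),\qquad\|\hat F-F\|_2=O^*(T^{1/2-a}).$$

The difference $x=\partial\hat e-GF$ solves $x=\Phi^{\hat\gamma}\hat Jx+w$, with
$$w=(\Phi^{\hat\gamma}\hat J-\Phi^0J)GF+\hat F-F .$$
Since $\|GF\|_\infty=O^*(1)$, we have $\|w\|_2=O^*(T^{1/2-a})$. Rewriting the equation as $x=G\{w+(\Phi^{\hat\gamma}-\Phi^0)\hat Jx+\Phi^0(\hat J-J)x\}$ shows that
$$\|x\|_2\le O^*(1)\big(\|w\|_2+T^{-1/2}\|x\|_2+\|x\|_\infty\big).$$
Lemma 1(b), applied to each column, gives $\|x\|_\infty^2\le C\|w\|_2\|x\|_2$. Hence $\|x\|_2\le O^*(1)\|w\|_2$.

The same argument applies to the $\omega$-derivative, with $F=\hat F=I$. Writing $\hat V_t$ for the derivative of $v_t$ in $(\gamma,\omega)$ at $\hat\lambda$, we conclude from (B.6) that

$$\|\hat V-V\|_2=O^*(T^{(1-a)/2}).\tag{B.9}$$

**Step 4: Removing the presample and the starting value.** We show that

$$\sum_{t\le T}Z_t'\mathcal H_t\iota(G\hat\kappa)_t=o_p(\sqrt T).\tag{B.10}$$

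Define the stationary sequence $\zeta_s=\sum_{t\ge s}Z_t'\mathcal H_t\iota G(t,s)$. By Proposition 1, the terms with $t>T$ sum to $O((T-s+1)^{-a/2})$ in $L^2$. By (B.5) and the Cauchy–Schwarz inequality, the left-hand side of (B.10) equals $\sum_{s\le T}\zeta_s\hat\kappa_s+O^*(T^{(1-a)/2})$.

Stationarity and (B.7) give
$$\mathbb E\zeta_s=\sum_{j\ge0}\mathbb E[Z_0'\mathcal H\iota G(0,-j)]=\mathbb E[Z_0'\mathcal H\iota N_0]=0 .$$

Now truncate the sums defining $F$, $D$, $N$ and $\zeta$ at lag $l$. The error in $F$ is $O(l^{-a})$ in every $L^p$. By Proposition 1, the errors in $D$, $N$ and $\zeta$ are $O(l^{-a/2})$. The truncated $\zeta_s$ depends only on $\xi_{s-2l},\dots,\xi_{s+l}$. Hence the autocovariances of $\zeta$ at lag $l$ are $O(l^{-a/2})$. For every deterministic sequence $k$ with $\|k\|_2=1$,
$$\mathbb E\Big|\sum_{s\le T}\zeta_sk_s\Big|^2\le CT^{1-a/2}.$$

The sequence $\hat\kappa$ lies in the span of the constant sequences, the columns of $b^0$, and $\rho$. This space has dimension at most $2K+1$. It is independent of $\zeta$, because the extension of $\xi$ uses fresh draws. Expanding $\hat\kappa$ in an orthonormal basis of this space and using (B.5) gives $\sum_s\zeta_s\hat\kappa_s=O^*(T^{1/2-a/4})$. This proves (B.10).

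**Step 5: The first-order condition.** Let $\hat s_t=-\nabla_vX_t(\hat v_t)$. Uniformly in $t$,

$$\hat s_t=s_t-\mathcal H_t\hat v_t+O^*(1)|\hat v_t|^2.\tag{B.11}$$

For $|\hat e_t|\le1$, this is Taylor's theorem. For $|\hat e_t|>1$, the terms $\hat s_t$, $s_t$ and $\mathcal H_t\hat v_t$ are all $O^*(1)$, by Assumption 4(b), (B.3) and (B.5). In particular, $\|\hat s-s\|_2=O^*(1)$.

By Theorem 2, $(\hat\gamma,\hat\omega)$ is interior with probability tending to one. On that event $\sum_t\hat Z_t'\hat s_t=0$, where $\hat Z_t=\hat V_{1t}-\hat V_{2t}\mathcal A_{22}^{-1}\mathcal A_{21}$.

By Lemmas 3 and 4 and (B.9), $\sum_t(\hat Z_t-Z_t)'s_t=o_p(\sqrt T)$. By the Cauchy–Schwarz inequality, $\sum_t(\hat Z_t-Z_t)'(\hat s_t-s_t)=o_p(\sqrt T)$. Hence $\sum_tZ_t'\hat s_t=o_p(\sqrt T)$. Substituting (B.11), (B.8) and (B.10) gives
$$\Big(\frac1T\sum_tZ_t'\mathcal H_tV_{1t}\Big)\sqrt T\,\hat h=\frac1{\sqrt T}\sum_tZ_t's_t+o_p(1).$$

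The matrix on the left converges to $\mathcal A_*$ by the ergodic theorem. The terms $Z_t's_t$ are stationary, ergodic, square-integrable martingale differences, so their normalized sum is asymptotically normal (Billingsley, 1961). By partitioned inversion, $\mathcal A_*^{-1}Z_t'$ consists of the $\gamma$-rows of $\mathcal A^{-1}V_t'$. The limiting covariance is therefore $\Sigma$.

**Step 6: Standard errors.** The argument for (B.11) also shows that $\hat{\mathcal H}_t=\nabla^2_vX_t(\hat v_t)$ satisfies $\sum_t|\hat{\mathcal H}_t-\mathcal H_t|^2=O^*(1)$. Combined with (B.9) and $\|\hat s-s\|_2=O^*(1)$, this implies that the sample means of $\hat V_t'\hat{\mathcal H}_t\hat V_t$ and $\hat V_t'\hat s_t\hat s_t'\hat V_t$ differ by $o_p(1)$ from those of their stationary counterparts. The latter converge to $\mathcal A$ and $\mathcal B$. ∎

### B.8 Corollary 1: ProPar models at any learning rate

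*Assumptions 2 and 6.* These are immediate in cases (a) and (b). In case (c), $P^{1/2}\Phi(z)P^{-1/2}$ is orthogonally diagonalizable, with diagonal entries $1-(1-z)^d$ for $d\in(0,1]$. Their coefficients are nonnegative and sum to one, which gives Assumption 2.

The coefficient $[(1-z)^\delta]_j=\prod_{i\le j}(1-(1+\delta)/i)$ is entire in $\delta$ and is locally uniformly $O(j^{-1-\operatorname{Re}\delta})$. Cauchy's estimates give

$$[\log^k(1-z)\,(1-z)^\delta]_j=O(j^{-1-\delta+\epsilon}),\tag{B.12}$$

uniformly for $\delta$ in a compact real interval.

By Duhamel's formula, the first two derivatives of $(1-z)^S=\exp(S\log(1-z))$ are mixtures of the functions in (B.12). The matrix weights are bounded, and $\delta$ lies between the extreme eigenvalues of $S$. This gives the first part of Assumption 6. Multiplication by $\Psi^0=(1-z)^{-\Xi_0}$ lowers $\delta$ by an eigenvalue of $S_0$. For $S$ near $S_0$, the resulting exponents exceed $-1/2$ by a fixed margin, which gives the second part.

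*Assumption 7.* Take $n=2$, and suppose that $\gamma$ and $\gamma_0$ have the same image. Then $\psi=\psi_0$. In cases (a) and (c) we have $\Psi_1=\Xi$, and $\Psi_2$ equals $\Xi\Psi_1$ or $\frac12(I+\Xi)\Psi_1$, respectively. Hence $(\Xi-\Xi_0)\Xi_0\bar u^0=0$, so $\Xi=\Xi_0$. In all three cases, $u^\gamma-u^0$ is therefore constant.

The first-order condition $Pu=-\nabla_eX(\xi,u,0)$ and convexity imply that $|u^\gamma|\le C|\nabla_eX(\xi,0)|$. By the support condition, the constant is zero. The first-order conditions then give $(P-P^0)u^0=0$. Thus $P=P^0$ and $\gamma=\gamma_0$.

For a direction in the kernel of the derivative, the same reasoning gives $\dot\psi=0$, $\dot\Xi=0$ and a constant $\dot u$. Since $\dot u=-(P^0+\nabla_e^2X)^{-1}\dot Pu^0$ is bounded by $C|u^0|$, this constant is zero. Hence $\dot P=0$, and the direction is zero. ∎

### B.9 Corollary 2: Explicit fractional models

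Condition (4) holds because $\eta<2/\beta$. Put $k=\alpha/\eta$.

*Assumption 2.* Let $U$ have the Beta$(d,1-d)$ distribution, with $U=1$ if $d=1$. Comparing coefficients shows that $z(1-z)^{-d}=\mathbb E[z/(1-Uz)]$ for $|z|<1$. Its real part is at least $-\mathbb E[1/(1+U)]=-2^{-d}$. Hence $\operatorname{Re}\Psi\ge1-k2^{-d}\ge1/2$, which is equivalent to $|\Phi|=|1-1/\Psi|\le1$.

Moreover, $\Phi(z)=kz/E(z)$, where $E(z)=(1-z)^d+kz$. This function has no zero in the closed unit disc, since $E=(1-z)^d\Psi$ away from $z=1$ and $E(1)=k$. The bound therefore extends to $|z|=1$.

*Assumption 6.* For $\sigma>0$, the series with coefficients $O(j^{-1-\sigma})$ form a Banach algebra $\mathcal W_\sigma$. By Jaffard (1990), a matrix that is invertible on $\ell_2(\mathbb Z)$ and has off-diagonal decay of order $1+\sigma$ has an inverse with the same decay. Applied to convolution with $E$, this gives $1/E\in\mathcal W_\sigma$ for $\sigma\le d$. In particular, $\Phi_j=O(j^{-1-d})$, so the weights are summable and Appendix A covers the stationary case.

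For $a<\min_\Gamma d$, (B.12) shows that $\gamma\mapsto E$ is a smooth map into $\mathcal W_a$. Inversion is smooth in a Banach algebra, which gives the first part of Assumption 6.

Next, $1-\Phi=(1-z)^d/E$ and $\Psi^0=E^0(1-z)^{-d_0}$. Each derivative of $\Phi^\gamma$ multiplied by $\Psi^0$ is thus a sum of terms $\log^i(1-z)(1-z)^{d-d_0}$ multiplied by bounded elements of $\mathcal W_a$. By (B.12), its coefficients are $O(j^{-1/2-a})$ for small $a$ and $d$ near $d_0$.

*Assumption 7.* At $\psi=\psi_0$, we have $\Psi_1\bar u=-\alpha\nabla_eX(\xi,0)$ and $\Psi_2\bar u=-\alpha d\,\nabla_eX(\xi,0)$. For $\alpha>0$, the map $(\alpha,d)\mapsto(\alpha,\alpha d)$ is injective and has a nonsingular derivative. ∎
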